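# The Optimal Cost of Network Privacy in Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ networked agents who learn the expected value of a sufficient statistic from streams of private signals. Their published estimates must be differentially private with respect to both their own signals and their neighbors' messages. Papachristou and Rahimian (2023) bounded the total error after $t$ rounds by a privacy-dependent multiple of $n/\sqrt t$, with the neighbors protected one round at a time. We reduce this error to the centralized non-private level $(1+o(1))\sigma/\sqrt t$ on every connected graph, where $\sigma^2$ is the variance of the statistic. We also protect the neighbors against an eavesdropper who records all $T$ rounds. Centralized accuracy is attainable if and only if the cumulative budget for this protection grows faster than $\log T$. For a budget of $\kappa\log T$, we prove a closed-form lower bound on the mean squared error of every protocol and match it exactly on complete graphs. On graphs of bounded radius there is a phase transition at $\kappa=1/2$: collaboration gains at most a constant factor below this value and a factor of order $n$ above it.

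## 1 Introduction

Differential privacy (DP) bounds how much the distribution of an algorithm's output can depend on a protected input (Dwork and Roth, 2014). An agent who publishes a running estimate in a network has two inputs to protect: its own observations and the messages of its neighbors. A utility that reports an estimate of regional demand, for example, discloses something about its customers and about the reports of its partners. Such estimates may be published for years, so the disclosure accumulates.

Papachristou and Rahimian (2023), henceforth PR, formalized these two protections as *Signal DP* and *Network DP*. Their main online result (Theorem 3) gives a linear update with Laplace noise whose total error is

$$O\left(\frac{n}{\sqrt t}\left(\sigma+\frac{\max\{a,\Delta\}}{\varepsilon}\right)\right).\tag{1}$$

Here $\Delta$ is the sensitivity of the statistic and $a$ is the largest edge weight. Their Network DP guarantee covers a single round. In their conclusion, PR identify a persistent eavesdropper as a difficulty, since composition over $T$ rounds gives a budget of $\varepsilon T$.

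This paper removes both the factor $n$ and the privacy term from the leading order of (1). It also shows that the cumulative budget needed for collaboration is logarithmic in $T$, and determines how the optimal error depends on that budget.

### 1.1 Main Results

**Summary of notation.** We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random quantity. The map $\operatorname{clip}_c$ projects onto $[-c,c]$. Logarithms are natural.

**Summary of the problem setup (see Section 2).** In each round, agent $i$ observes a signal from an exponential family whose sufficient statistic has mean $m_\theta$ and variance $\sigma_\theta^2$. It then publishes an estimate $\nu_{i,t}$. We measure the total error and the normalized risk,

$$\mathrm{TE}_t=\mathbb E_\theta\|\nu_t-m_\theta\mathbf 1\|,\qquad R_i=\limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\ \frac{t}{\sigma_\theta^2}\,\mathbb E_\theta(\nu_{i,t}-m_\theta)^2 .$$

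An agent's own sample mean has risk $1$, and the mean of all signals has risk $1/n$. Let $R^\star_{\mathcal G}(\kappa)$ be the infimum of $\max_iR_i$ over protocols on the graph $\mathcal G$ that satisfy $\varepsilon$-Signal DP and per-round $\varepsilon$-Network DP, and have cumulative network budget $\kappa\log T$.

**Theoretical contributions (Sections 3 and 4).** The trade-off is described by

$$r_n(\kappa)=\frac{1-2\kappa+\sqrt{(1-2\kappa)^2+8\kappa/n}}{2},$$

which is the unique solution $r\in(1/n,1]$ of

$$r(1-r)=2\kappa\,(r-1/n).\tag{2}$$

> **Informal Theorem.** *Fix any $\varepsilon>0$. On every connected graph, $R^\star_{\mathcal G}(\kappa)\ge r_n(\kappa)$, and equality holds on the complete graph. As $n\to\infty$,*
> $$r_n(\kappa)\sim\begin{cases}1-2\kappa,&\kappa<1/2,\\ 1/\sqrt n,&\kappa=1/2,\\ \dfrac{2\kappa}{(2\kappa-1)\,n},&\kappa>1/2.\end{cases}$$
> *For $\kappa>1/2$, risk $O(1/n)$ is attainable on all graphs of bounded radius. On every connected graph, risk $1/n$ is attainable if and only if the cumulative budget is $\omega(\log T)$.*

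**Table 1.** Guarantees for online learning with Network DP. The radius of the graph is $\rho$.

| Result | Cumulative budget | Error |
|---|---|---|
| PR, Theorem 3 | $\varepsilon T$ | $\mathrm{TE}_t$ bounded by (1) |
| Theorem 1 | $\varepsilon T$ | $\mathrm{TE}_t\le\sqrt{(\sigma^2+8\Delta^2/\varepsilon^2)/t}+O(1/t)$ |
| Corollary 1 | any $\omega(\log T)$ | $\mathrm{TE}_t\le(1+o(1))\,\sigma/\sqrt t$ |
| Theorems 2 and 3 | $\kappa\log T$ | $R^\star_{\mathcal G}\ge r_n(\kappa)$, with equality on complete graphs |
| Theorem 3 | $\kappa\log T$, $\kappa>1/2$ | $R^\star_{\mathcal G}\le C(\kappa,\rho)/n$ |
| Theorem 2 | $o(\log T)$ | $R_i\ge1$ for every agent |

Theorem 3 and Corollary 1 give pure DP even when $\Delta=\infty$, as for log-normal signals. PR use $(\varepsilon,\delta)$-DP in that case.

### 1.2 Related Work

**Distributed estimation** without privacy can be asymptotically as accurate as centralized estimation (Kar and Moura, 2014). Privacy has been studied for average consensus (Nozari et al., 2017), optimization (Rizk et al., 2023; Chen and Wang, 2023), and collaborative online mean estimation (Yakimenka et al., 2024, 2025). These works protect the agents' data, and Katewa et al. (2015) protect the topology. Cyffers and Bellet (2022) use the name "network DP" for a different notion. For the problem studied here, (1) is the best earlier bound that we know, and we know of no earlier lower bound in terms of the network budget.

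**Differential privacy** supplies several components of our algorithms. Noising block sums is standard in continual release (Dwork et al., 2010; Chan et al., 2011), and unbiased one-bit releases appear in Duchi et al. (2018). Privacy filters are due to Rogers et al. (2016). Pan (2025) and Taylor et al. (2026) develop filters based on the realized privacy loss, and our filter is of that kind. Clipping differences between neighbors was used for Byzantine robustness by He et al. (2022).

**Causal rate–distortion theory** is the closest technical precedent. Kostina and Hassibi (2018) and Sabag et al. (2021) determine the directed information needed to track a Gauss–Markov process with side information. Our gains follow their Kalman-filter structure, and (2) is the corresponding Riccati equation in logarithmic time. The threshold $1/2$ parallels the data-rate theorem (Tatikonda and Mitter, 2004) and the $\frac12\log T$ growth of information about a parameter (Clarke and Barron, 1990). Our lower bound splits information into a parameter part and a noise part, as in Oohama (1998).

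What we add is a lower bound for arbitrary interactive protocols and exponential families, and protocols that meet it under a worst-case likelihood-ratio constraint.

## 2 Privacy Protections over a Long Horizon

### 2.1 The Estimation Problem

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ agents, with neighborhoods $\mathcal N_i$. The signals $s_{i,t}$ are i.i.d. with density

$$\ell(s\mid\theta)=\exp\big(\theta\,\xi(s)-\psi(\theta)\big)$$

with respect to a base measure, where $\xi$ is not almost everywhere constant. The set $\Theta$ is a compact interval of positive length in the interior of the natural parameter space. Thus $m_\theta=\psi'(\theta)$ and $\sigma_\theta^2=\psi''(\theta)>0$, and every moment of $\xi(s)$ is bounded on $\Theta$.

### 2.2 The Information Exchange Model

In round $t$, agent $i$ broadcasts a message that includes $\nu_{i,t}$. The message is drawn from a Markov kernel given the agent's signals up to round $t$, its own earlier messages, and its neighbors' earlier messages. Messages take values in standard Borel spaces. The kernels may depend on the graph and the family, but not on $\theta$.

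A *feed* $z$ is a measurable rule that produces an agent's incoming messages from that agent's earlier broadcasts. Once the other agents' signals and random seeds are fixed, the rest of the network is a feed. Let $Q_i^T(\cdot\mid s,z)$ be the law of agent $i$'s first $T$ messages under the signal sequence $s$ and the feed $z$.

### 2.3 Differential Privacy Protections

We impose the following conditions on every agent.

1. **Signal DP.** For all $T$ and $z$, we have $Q_i^T(\cdot\mid s,z)\le e^\varepsilon Q_i^T(\cdot\mid s',z)$ whenever $s$ and $s'$ differ in one entry, by at most $1$.
2. **Per-round Network DP.** The round-$t$ kernel changes by a factor of at most $e^\varepsilon$ when $s_{i,t}$ moves by at most $1$ and the incoming messages are replaced arbitrarily.
3. **Cumulative network budget $\mathcal E$.** For all $T,s,z,z'$,
$$Q_i^T(\cdot\mid s,z)\le e^{\mathcal E(T)}\,Q_i^T(\cdot\mid s,z').$$

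A protocol that satisfies the first two conditions is called *$\varepsilon$-private*. These conditions imply those of PR, who allow the signal and the neighbors' estimates to move by at most $1$ in $\ell_1$ distance.

We allow arbitrary replacement because general messages can be rescaled, which would make a unit-distance requirement vacuous. When the messages are estimates confined to an interval of length $1/\deg(i)$, every replacement is within unit distance in each round, and the distinction disappears.

## 3 Online Learning with Per-Round Network DP

We begin with a finite-time result in which the agents exchange only their estimates. PR control sensitivity by giving the neighbors a weight of order $1/t$, which slows consensus. We instead keep constant weights and clip the disagreements.

Let $A=[a_{ij}]$ be a symmetric doubly stochastic matrix supported on $\mathcal G$ and the diagonal, with second largest eigenvalue $\lambda_2<1$.

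> **Algorithm 1: Clipped Online Learning.** Fix $c>0$. In round $t\ge1$, agent $i$ draws $d_{i,t}\sim\mathrm{Lap}((\Delta+2c)/\varepsilon)$ and publishes
> $$\nu_{i,t}=\frac{t-1}{t}\nu_{i,t-1}+\frac1t\Big(\sum_{j\in\mathcal N_i}a_{ij}\operatorname{clip}_c\big((t-1)(\nu_{j,t-1}-\nu_{i,t-1})\big)+\xi(s_{i,t})+d_{i,t}\Big).$$

**Theorem 1 (Finite-Time Error).** *Suppose that $\xi$ is $\Delta$-Lipschitz, and let $V=\sigma_\theta^2+2(\Delta+2c)^2/\varepsilon^2$. Algorithm 1 is $\varepsilon$-private, and for all $t\ge1$,*

$$\mathrm{TE}_t\le\min\left\{\sqrt{\frac{nV}{t}},\ \ \sqrt{\frac Vt}+\frac{2n(V+c^2)}{c\,(1-\lambda_2)\,t}\right\}.$$

*Proof sketch.* The clipped terms cancel in the network average, which contributes $\sqrt{V/t}$. The disagreement, multiplied by $t$, is a nonexpansive Markov chain with a drift toward zero. Its expected norm therefore stays bounded. The full proof is in Appendix A.1.

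With $c=\Delta/2$, Theorem 1 improves on (1) by a factor of order $\sqrt n$ at all times and of order $n$ for large $t$.

## 4 Online Learning with a Cumulative Network Budget

### 4.1 A Lower Bound for All Protocols

The lower bound constrains a single agent. It holds even if no signal is protected and the other agents communicate freely.

**Theorem 2 (Lower Bound).** *Suppose that agent $i$ has cumulative network budget $\mathcal E$, and that $\kappa=\liminf_{T\to\infty}\mathcal E(T)/\log T$ is finite. Then $R_i\ge r_n(\kappa)$.*

*Proof sketch.* An agent with risk $r$ acquires $\frac12\log T$ nats about $\theta$, of which its own signals supply at most $\frac r2\log T$. The rest is charged to the network budget. An accurate estimate must also be correlated with the sampling noise of the other agents. Revealing their partial sums in reverse order shows that this costs a further $\frac{1-r}{2(nr-1)}\log T$. Adding the two charges gives (2). The full proof is in Appendix A.2.

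Since $r_n(0)=1$, a budget of $o(\log T)$ leaves an agent with no asymptotic benefit from its neighbors. This includes every budget that is bounded in time.

### 4.2 Learning from Weakly Biased Bits

Each agent releases noisy block averages of its own signals. It uses its neighbors' messages only to bias a stream of nearly fair bits, and those bits steer its estimate.

**Block averages.** Divide time into blocks of $D$ rounds. At the end of block $k$, agent $i$ releases

$$x_{i,k}=\frac1D\Big(\sum_{t\in\text{block }k}\operatorname{clip}_K\xi(s_{i,t})+d_{i,k}\Big),\qquad d_{i,k}\sim\mathrm{Lap}(4K/\varepsilon).$$

Let $\mu(\theta)$ and $v(\theta)$ be the mean and variance of $x_{i,k}$, and let $\bar x_{i,k}$ be the average of $x_{i,1},\dots,x_{i,k}$. For large $K$, the function $\mu$ is strictly increasing. Let $\vartheta:\mathbb R\to\Theta$ be projection onto $\mu(\Theta)$ followed by $\mu^{-1}$, and put $\hat\sigma_{i,k}^2=v(\vartheta(\bar x_{i,k}))$.

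**Trackers.** We fix a finite ordered list of *trackers*. A tracker $e$ has an owner $i$, a state $w_{e,k}$, and the following data:

- Gains $\alpha_e\ge0$ and $\beta_e,c_e>0$, with $\alpha_e+\beta_e\ge1$.
- A *target* $h_{e,k}$. This is a fixed convex combination of running means $\bar x_{j,k}$ and states of earlier trackers, all belonging to $i$ or its neighbors.
- A *reference* $g_{e,k}$. This is the state of some tracker owned by $i$. If it is $w_{e,k}$, the tracker is *self-referenced*.

Each agent designates one of its trackers as its *output*.

We evaluate a list of trackers through the stationary solution of the linear system

$$dX_j=-\tfrac12X_j\,d\tau+dB_j,\qquad dW_e=\big[(\tfrac12-\alpha_e-\beta_e)W_e+\beta_eH_e\big]d\tau+\alpha_e\,dB_i+c_e\,dB_e .\tag{3}$$

Here $i$ owns $e$, and the $B_j$ and $B_e$ are independent Brownian motions. The processes $H_e$ and $G_e$ are the target and the reference with $(X,W)$ in place of $(\bar x,w)$. The system is triangular and stable. The *cost* of tracker $e$ is

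$$\kappa_e=\frac{\beta_e^2}{2c_e^2}\,\mathbb E(H_e-G_e)^2 .\tag{4}$$

> **Algorithm 2: Filtered One-Bit Learning.** The parameters are $K,D,k_0,\eta,M,\Lambda,\delta$. For $k\le k_0$, set $w_{e,k}=\bar x_{i,k}$ and $L_{e,k}=1$. At the end of each block $k>k_0$, the owner $i$ of tracker $e$ does the following.
>
> 1. Compute $u_{e,k}=\beta_e(h_{e,k-1}-g_{e,k-1})/(c_e\hat\sigma_{i,k-1})$.
> 2. Set $u^*_{e,k}=u_{e,k}$ if $|u_{e,k}|\le\eta$ and $1/M\le L_{e,k-1}\le Mk^{\kappa_e+\delta}$. Otherwise set $u^*_{e,k}=0$.
> 3. With fresh randomness, draw and broadcast $b_{e,k}\in\{-1,1\}$ with mean $u^*_{e,k}$. Privately set $L_{e,k}=L_{e,k-1}(1+u^*_{e,k}b_{e,k})$.
> 4. Update
> $$w_{e,k}=w_{e,k-1}+\tfrac1k\big[\alpha_e(x_{i,k}-w_{e,k-1})+\beta_e(g_{e,k-1}-w_{e,k-1})+c_e\hat\sigma_{i,k-1}b_{e,k}\big].$$
>
> After each block, agent $i$ projects its output state onto $[\bar x_{i,k}-\Lambda/\sqrt k,\ \bar x_{i,k}+\Lambda/\sqrt k]$ to obtain $w'_{i,k}$. It publishes the estimate $m_{\vartheta(w'_{i,k})}$ until the next block ends.

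Every state and estimate is a function of its owner's broadcast block averages and bits. The neighbors can therefore compute the states that they need.

**Proposition 1 (Performance of Algorithm 2).** *Suppose that the trackers of each agent have total cost less than $\kappa$. Then, for every $\varepsilon>0$,*

$$R^\star_{\mathcal G}(\kappa)\le\max_i\ \mathbb E\,W_{\mathrm{out}(i)}^2 .$$

*Proof sketch.* The quantity $L_{e,k}$ is the likelihood ratio of the bits against fair coins. The filter in step 2 bounds it for every feed, which gives pure DP. While the filter is inactive, the normalized errors follow a discrete version of (3), and $\log L_{e,k}$ grows like $\kappa_e\log k$. With probability arbitrarily close to one, the filter never intervenes. The full proof is in Appendix A.3.

### 4.3 The Optimal Error

**Theorem 3 (Upper Bounds).** *Let $\mathcal G$ have radius $\rho$ and minimum degree $d-1$. The following hold for every $\varepsilon>0$.*

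1. *For $\kappa>0$, we have $R^\star_{\mathcal G}(\kappa)\le r_d(\kappa)$. In particular, on the complete graph,*
$$R^\star_{\mathcal G}(\kappa)=r_n(\kappa).$$
2. *For $\kappa>1$, we have $R^\star_{\mathcal G}(\kappa)\le\frac1n(1-1/\kappa)^{-(2\rho+1)}$.*
3. *For $\kappa>1/2$, we have $R^\star_{\mathcal G}(\kappa)\le C(\kappa,\rho)/n$, where the constant depends only on $\kappa$ and $\rho$.*

*Proof sketch.* For part 1, each agent tracks a neighborhood average. For part 2, we construct a relay that multiplies the spectral density of its target by a constant, and compose relays up and down a spanning tree. For part 3, the upward relays use the more accurate downward estimates as references, which makes their cost arbitrarily small. The full proof is in Appendix A.4.

**Corollary 1 (When Privacy Is Asymptotically Free).** *Fix a connected graph, $\varepsilon>0$, and a nonnegative function $\mathcal E$. There is an $\varepsilon$-private protocol with cumulative network budget $\mathcal E$ and $\max_iR_i\le1/n$ if and only if $\mathcal E(T)/\log T\to\infty$. Such a protocol satisfies*

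$$\mathrm{TE}_t\le(1+o(1))\,\sigma_\theta/\sqrt t\qquad\text{uniformly on }\Theta .$$

The proof is in Appendix A.5.

**Tightness of analysis.** Equation (2) gives $r_n(\kappa)\ge1-2\kappa$. On graphs of bounded radius, $R^\star_{\mathcal G}(\kappa)$ is therefore of order $1$ for $\kappa<1/2$ and of order $1/n$ for $\kappa>1/2$. Equation (2) also gives $nr_n(\kappa)-1\sim(1-1/n)/(2\kappa)$ as $\kappa\to\infty$. Together with part 2, this shows that the relative excess risk is of order exactly $1/\kappa$ on each fixed graph.

## 5 Discussion and Conclusion

**Results and insights.** The two protections behave differently over time. Each signal is used once, so its protection can be amortized over a block. The neighbors' messages must keep influencing the estimate, and each doubling of time requires a fresh expenditure of the network budget. Basic composition greatly overstates this expenditure. The bits of Algorithm 2 have biases of order $k^{-1/2}$, whose sum is of order $\sqrt T$, yet the filtered stream has a pure DP budget of order $\log T$.

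**Limitations and extensions.** Our results concern online learning and do not address PR's offline problem. Theorem 1 holds at every time, while the other error bounds are asymptotic for a fixed network. Algorithm 2 keeps private memory and sends messages besides the estimates, and its tree versions assume a spanning tree fixed in advance. We do not determine $R^\star_{\mathcal G}(\kappa)$ exactly for incomplete graphs, and we do not know how much dependence on the radius is necessary.

**Conclusion.** Network DP is compatible with centralized accuracy on every connected graph, provided that the cumulative budget grows faster than $\log T$. On graphs of bounded radius, a budget slightly above $\frac12\log T$ already gives the centralized rate up to a constant.

# Supplementary Material

## A Proofs

All $O(\cdot)$ bounds below are uniform in $\theta\in\Theta$.

### A.1 Proof of Theorem 1

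**Privacy.** Given the history, $t\nu_{i,t}$ has a Laplace distribution. Moving $s_{i,t}$ by at most $1$ and replacing the incoming messages shifts its center by at most $\Delta+2c$. This gives per-round Network DP. Each signal enters only one kernel, so Signal DP also holds.

**Decomposition.** Put $\zeta_{i,t}=\xi(s_{i,t})+d_{i,t}-m_\theta$. These variables are independent and centered, with variance $V$. The clipped terms cancel when summed over $i$. Hence the component of $\nu_t-m_\theta\mathbf 1$ along $\mathbf 1$ has expected squared norm $V/t$.

Let $\Pi$ be the projection onto $\mathbf 1^\perp$, and let $Z_t=t\Pi\nu_t$. Then $Z_0=0$ and

$$Z_t=F(Z_{t-1})+\Pi\zeta_t,\qquad F(z)=z-f(z),\qquad f_i(z)=\sum_ja_{ij}\operatorname{clip}_c(z_i-z_j).$$

For any $z,z'$, we can write $f(z)-f(z')=L(z-z')$, where $L$ is a Laplacian with edge weights in $[0,a_{ij}]$. Since $0\preceq L\preceq I-A\preceq2I$, the map $F$ is nonexpansive. As $F(0)=0$, we get $\mathbb E\|Z_t\|^2\le(n-1)Vt$. This proves the first bound.

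**Drift.** Put $\gamma=1-\lambda_2\le2$. For $z\perp\mathbf 1$, the inequality $|z_i-z_j|\le\sqrt2\|z\|$ gives

$$\langle z,f(z)\rangle=\sum_{i<j}a_{ij}(z_i-z_j)\operatorname{clip}_c(z_i-z_j)\ge\gamma\min\Big\{\|z\|^2,\frac{c\|z\|}{\sqrt2}\Big\}\ge\gamma\Big(\frac{c\|z\|}{\sqrt2}-\frac{c^2}8\Big).$$

Also $\|f(z)\|^2\le nc^2$ and $\gamma\le n$. Therefore

$$\mathbb E\|Z_t\|^2\le\mathbb E\|Z_{t-1}\|^2-\sqrt2\,\gamma c\,\mathbb E\|Z_{t-1}\|+\tfrac54n(V+c^2).$$

Summing over time shows that, for every $S\ge1$,

$$\frac1S\sum_{s=0}^{S-1}\mathbb E\|Z_s\|\le C_0:=\frac{5n(V+c^2)}{4\sqrt2\,\gamma c}.$$

Restart a copy of the chain from $0$ at time $s$, with the same subsequent noise. Nonexpansiveness gives $\mathbb E\|Z_t\|\le\mathbb E\|Z_{s+t}\|+\mathbb E\|Z_s\|$. Averaging over $s<S$ and letting $S\to\infty$ yields

$$\mathbb E\|Z_t\|\le2C_0\le\frac{2n(V+c^2)}{\gamma c}.$$

The second bound follows from the triangle inequality. ∎

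### A.2 Proof of Theorem 2

Suppose that $R_i<r_n(\kappa)$, and choose $r$ with $\max\{R_i,1/n\}<r<r_n(\kappa)$. We will prove

$$\mathcal E(T)\ge\Big(\frac{1-r}2+\frac{1-r}{2(nr-1)}\Big)\log T-O(1).\tag{5}$$

The coefficient of $\log T$ is strictly decreasing in $r\in(1/n,1]$, and by (2) it equals $\kappa$ at $r_n(\kappa)$. So (5) contradicts the definition of $\kappa$.

Draw $\theta$ from a $C^1$ density $\pi$ on $\Theta$ that vanishes at the endpoints. Let $S_t$ and $Y_t$ be the signal and message of agent $i$, and put $\mathcal H_t=(S_{1:t},Y_{1:t})$. Let $S'$ collect the other agents' signals up to time $T$. Set $N=n-1$ and

$$U_t=\sum_{\tau\le t}(\xi(S_\tau)-m_\theta),\qquad X_t=\sum_{j\ne i}(\xi(s_{j,t})-m_\theta),\qquad U'_t=\sum_{\tau\le t}X_\tau .$$

**Step 1: Truncating the estimate.** Project $\nu_{i,t}$ onto the interval of radius $t^{-2/5}$ around agent $i$'s sample mean of $\xi$. Then project the result onto $\{m_\theta:\theta\in\Theta\}$. This gives a bounded function $\tilde\nu_t$ of $\mathcal H_t$. Put $e_t=\tilde\nu_t-m_\theta$.

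We always have $|e_t|\le t^{-2/5}+|U_t|/t$. Moreover, $|e_t|\le|\nu_{i,t}-m_\theta|$ unless $|U_t|/t>t^{-2/5}$. That event has probability $O(t^{-2})$, by Markov's inequality for the twentieth moment. Hence, for all large $t$, all $\theta$, and each fixed $p$,

$$\mathbb E_\theta e_t^2\le r\sigma_\theta^2/t,\qquad\|e_t\|_{L^p}=O(t^{-2/5}).\tag{6}$$

**Step 2: From privacy to information.** Fix a constant feed $z^0$. Given $S'$ and the other agents' random seeds, the rest of the network is a feed. Averaging over the seeds gives

$$\mathbb P(Y_{1:T}\in\cdot\mid\theta,S_{1:T},S')\le e^{\mathcal E(T)}Q_i^T(\cdot\mid S_{1:T},z^0).$$

The relative entropy between these two laws is thus at most $\mathcal E(T)$. The round-$t$ kernel of the second law depends only on $(\mathcal H_{t-1},S_t)$. The chain rule for relative entropy therefore gives

$$\mathcal E(T)\ge\sum_{t\le T}I(\theta,S';Y_t\mid\mathcal H_{t-1},S_t).$$

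Given $\theta$, the signal $S_t$ is independent of $(S',\mathcal H_{t-1})$. Expanding $I(\theta,S';\mathcal H_T)$ by the chain rule, we obtain

$$\mathcal E(T)\ge I(\theta;\mathcal H_T)-\sum_{t\le T}I(\theta;S_t\mid\mathcal H_{t-1})+I(S';\mathcal H_T\mid\theta).\tag{7}$$

**Step 3: Information about the parameter.** The variable $m_\theta$ has finite differential entropy. The Gaussian maximum-entropy bound and (6) give

$$I(\theta;\mathcal H_T)\ge-\tfrac12\log\mathbb Ee_T^2-O(1)\ge\tfrac12\log T-O(1).$$

Let $\tilde\theta_t$ be the parameter with mean $\tilde\nu_t$. Taylor's formula gives, for large $t$,

$$I(\theta;S_t\mid\mathcal H_{t-1})\le\mathbb E\,\mathrm{KL}\big(\ell(\cdot\mid\theta)\,\big\|\,\ell(\cdot\mid\tilde\theta_{t-1})\big)\le\mathbb E\Big[\frac{e_{t-1}^2}{2\sigma_\theta^2}+C|e_{t-1}|^3\Big]\le\frac r{2t}+O(t^{-6/5}).$$

The first two terms of (7) thus contribute at least $\frac{1-r}2\log T-O(1)$.

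**Step 4: Information about the other agents' noise.** Given $\theta$, the sequence $U'_t$ is a Markov chain. Applying the chain rule in reverse time gives

$$I(S';\mathcal H_T\mid\theta)\ge\sum_{t=2}^TI(U'_{t-1};\mathcal H_T\mid\theta,U'_{t:T})\ge\sum_{t=2}^TI_t,\qquad I_t:=I(X_t;\mathcal H_T\mid\theta,U'_t).\tag{8}$$

The second inequality uses $I(U'_{t-1};U'_{t+1:T}\mid\theta,U'_t)=0$.

Put $\omega_t=X_t-U'_t/t$. By exchangeability, $\mathbb E[\omega_t\mid\theta,U'_t]=0$ and

$$v_t:=\mathbb E[\omega_t^2\mid\theta,U'_t]=\mathbb E\Big[\frac1t\sum_{\tau\le t}X_\tau^2\,\Big|\,\theta,U'_t\Big]-\Big(\frac{U'_t}t\Big)^2 .$$

Consequently $\|v_t-N\sigma_\theta^2\|_{L^2}=O(t^{-1/2})$. Define

$$p_t=\frac{U_t+U'_t}{nt},\qquad f_t=\frac{U'_t}{Nt},\qquad\lambda=\frac1{nr-1},\qquad\phi_t=\lambda(p_t-e_{t-1})+p_t-f_t .$$

The variable $\phi_t$ is a function of $(\theta,U'_t,\mathcal H_T)$, and $\|\phi_t\|_{L^p}=O(t^{-2/5})$.

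Let $P$ be the law of $(\theta,U'_t,X_t,\mathcal H_T)$. Let $P'$ be the law obtained by redrawing $X_t$ given only $(\theta,U'_t)$. For a test function $g$, the Donsker–Varadhan inequality implies

$$I_t=\mathrm{KL}(P\|P')\ge\mathbb E_Pg-\mathbb E_{P'}(\exp g-1).$$

Take $x=\phi_t\omega_t/\sigma_\theta^2$ and $g=\log(1+x+x^2/2)$, a function used by Catoni (2012). Its derivative in $x$ lies in $[1-x^2/2,1]$ for $x\ge0$ and is at most $1$ for $x\le0$. Hence $g\ge x-|x|^3/6$. We also have

$$\mathbb E_{P'}x=0,\qquad\mathbb E_{P'}x^2=\mathbb E[\phi_t^2v_t/\sigma_\theta^4],\qquad\mathbb E_P|x|^3=O(t^{-6/5}).$$

Replacing $v_t$ by $N\sigma_\theta^2$ changes the middle expression by $O(t^{-13/10})$. Writing $\langle Z\rangle=\mathbb E[Z/\sigma_\theta^2]$, we conclude that

$$I_t\ge\langle\phi_t\omega_t\rangle-\frac N2\langle\phi_t^2\rangle-O(t^{-6/5}).\tag{9}$$

**Step 5: Evaluating the moments.** The score of all signals up to time $t$ is $U_t+U'_t$, so

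$$\mathbb E_\theta[e_t(U_t+U'_t)]=\frac d{d\theta}\mathbb E_\theta\tilde\nu_t=\sigma_\theta^2+\frac d{d\theta}\mathbb E_\theta e_t .$$

Multiply by $\pi(\theta)/\sigma_\theta^2$ and integrate by parts, as in the van Trees inequality (Gill and Levit, 1995). By (6), this gives $\langle e_t(U_t+U'_t)\rangle=1+O(t^{-1/2})$.

Put $a_t=\langle e_{t-1}U'_{t-1}\rangle$. Given $\theta$, the round-$t$ signals are independent of $e_{t-1}$. Therefore

$$t\langle e_{t-1}p_t\rangle=\frac1n+O(t^{-1/2}),\qquad t\langle e_{t-1}f_t\rangle=\frac{a_t}N,\qquad t\langle e_{t-1}\omega_t\rangle=-a_t .$$

Direct computation gives

$$t\langle p_t^2\rangle=t\langle p_tf_t\rangle=\frac1n,\qquad t\langle f_t^2\rangle=\frac1N,\qquad\langle p_t\omega_t\rangle=\langle f_t\omega_t\rangle=0 .$$

Thus $t\langle\phi_t\omega_t\rangle=\lambda a_t$, and by (6),

$$t\langle\phi_t^2\rangle\le\lambda^2\Big(r-\frac1n\Big)+2\lambda\Big(\frac{a_t}N-\frac1n\Big)+\frac1{nN}+O(t^{-1/2}).$$

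When these expressions are substituted in (9), the unknown $a_t$ cancels:

$$tI_t\ge\frac{N\lambda-1}{2n}-O(t^{-1/5})=\frac{1-r}{2(nr-1)}-O(t^{-1/5}).$$

Divide by $t$ and sum. Together with (7), (8) and Step 3, this proves (5). ∎

### A.3 Proof of Proposition 1

Take $\delta>0$ so small that $\sum_e(\kappa_e+\delta)<\kappa$ for the trackers of each agent. The remaining parameters are chosen in the order $K,D,\eta,\Lambda,k_0,M$.

**Step 1: Block averages.** As $K\to\infty$, $\operatorname{clip}_K\xi\to\xi$ in $L^2$, uniformly on $\Theta$. Hence $\mu'(\theta)=\operatorname{Cov}_\theta(\operatorname{clip}_K\xi,\xi)$ and $\operatorname{Var}_\theta(\operatorname{clip}_K\xi)$ both tend uniformly to $\sigma_\theta^2$. Moreover,

$$Dv(\theta)=\operatorname{Var}_\theta(\operatorname{clip}_K\xi)+\frac{32K^2}{\varepsilon^2D}.$$

Choose $K$ and then $D$ so that $\mu'\ge\sigma_\theta^2/(1+\delta)$ and $Dv\le(1+\delta)\sigma_\theta^2$ on $\Theta$. The map $x\mapsto m_{\vartheta(x)}$ is then $(1+\delta)$-Lipschitz and sends $\mu(\theta)$ to $m_\theta$. The function $v\circ\vartheta$ is Lipschitz, bounded, and bounded away from zero.

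**Step 2: Privacy.** Given the history, each bit has mean in $[-\eta,\eta]$. Choose $\eta\le1/2$ so that the joint probability of an agent's bits in one round varies by a factor of at most $e^{\varepsilon/2}$. A raw signal enters only the Laplace density of one $x_{i,k}$, and changes that density by a factor of at most $e^{\varepsilon/2}$. The protocol is therefore $\varepsilon$-private.

Let $Q^0(\cdot\mid s)$ be the law of an agent's messages when all of its bits are fair coins. This law does not depend on the feed. For any feed $z$, the density of $Q_i^T(\cdot\mid s,z)$ with respect to $Q^0(\cdot\mid s)$ is $\prod_eL_{e,k}$, where $k=\lfloor T/D\rfloor$ and $e$ ranges over the agent's trackers.

The ratio $L_{e,k}$ changes only when the test in step 2 of the algorithm passes, and then by a factor in $[1/2,3/2]$. By induction, on every history and for all $k\ge1$,

$$\frac1{2M}\le L_{e,k}\le2Mk^{\kappa_e+\delta}.\tag{10}$$

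The cumulative budget is thus at most $\kappa'\log T+C$ for some $\kappa'<\kappa$. Let the agents broadcast a constant for $T_0$ rounds before starting, where $(\kappa-\kappa')\log T_0\ge C$. The budget is then at most $\kappa\log T$ for all $T$, and the risks are unchanged.

**Step 3: An auxiliary linear process.** Modify the algorithm in two ways. Replace $u^*$ by $u^\circ=u\,\mathbb I\{|u|\le\eta\}$, and replace $b$ in the state update by $b+u-u^\circ$. Drive both versions with the same randomness. They agree forever unless the auxiliary process has, for some $e$ and $k>k_0$,

$$|u_{e,k}|>\eta\qquad\text{or}\qquad L_{e,k}\notin[1/M,\ Mk^{\kappa_e+\delta}].$$

Call this event $\mathcal D$. Steps 3–5 concern the auxiliary process.

Let $\chi_k$ be the vector of all running means and states, each minus $\mu=\mu(\theta)$. The references cancel from the update, which becomes

$$\chi_k=(I-J/k)\chi_{k-1}+\zeta_k/k .$$

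The matrix $J$ is triangular, with diagonal entries $1$ and $\alpha_e+\beta_e\ge1$. The drift matrix of (3) is $I/2-J$. The $\zeta_k$ are martingale differences with bounded moments of every order. Their entries are

$$x_{j,k}-\mu\qquad\text{and}\qquad\alpha_e(x_{i,k}-\mu)+c_e\hat\sigma_{i,k-1}(b_{e,k}-u^\circ_{e,k}).$$

Any linear map $J$ whose eigenvalues are real and at least $1$ satisfies

$$\Big\|\prod_{l=j+1}^k(I-J/l)\Big\|\le C(j/k)^{3/4},\qquad1\le j\le k.\tag{11}$$

Indeed, rescaling a triangular basis gives an inner product with $\langle Jy,y\rangle\ge\frac78\langle y,y\rangle$. In the associated norm, $\|I-J/l\|\le1-3/(4l)$ for all large $l$.

We have $\|\chi_{k_0}\|_{L^p}=O(k_0^{-1/2})$. For $p\ge2$, (11) and the Burkholder and Minkowski inequalities give

$$\|\chi_k\|_{L^p}^2\le C_p\Big(\frac{(k_0/k)^{3/2}}{k_0}+\sum_{j\le k}\frac{(j/k)^{3/2}}{j^2}\Big)=O(1/k),$$

with constants independent of $k_0$. Hence $u_{e,k}$ and $\hat\sigma_{i,k}^2-v$ are $O(k^{-1/2})$ in every $L^p$. By Markov's inequality for fourth moments,

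$$\mathbb P\big(|u_{e,k}|>\eta\text{ for some }k>k_0\big)=O(1/k_0).\tag{12}$$

In Steps 4 and 5, constants may depend on $k_0$ but not on $M$.

**Step 4: Second moments.** Let $\Gamma$ be the diffusion covariance of (3), and let $\Sigma$ be its stationary covariance. Then $\mathcal L\Sigma=\Gamma$, where $\mathcal LS=JS+SJ^{\mathsf T}-S$. The eigenvalues of $\mathcal L$ are real and at least $1$. By Step 3, the conditional covariance of $\zeta_k$ differs from $v\Gamma$ by $O(k^{-1/2})$ in $L^2$.

Put $\Psi_k=k\chi_k\chi_k^{\mathsf T}-v\Sigma$. Expanding the recursion for $\chi_k$ gives

$$\Psi_k=\Psi_{k-1}-\frac1k\mathcal L\Psi_{k-1}+\Xi_k+\varrho_k,\qquad\|\Xi_k\|_{L^2}=O(k^{-1/2}),\quad\|\varrho_k\|_{L^2}=O(k^{-3/2}).\tag{13}$$

Here $\Xi_k$ is a martingale difference. It consists of $(I-J/k)\chi_{k-1}\zeta_k^{\mathsf T}$, the transpose of that term, and the conditionally centered part of $\zeta_k\zeta_k^{\mathsf T}/k$.

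Take expectations in (13) and apply (11) to $\mathcal L$. This gives

$$k\,\mathbb E\chi_k\chi_k^{\mathsf T}=v\Sigma+O(k^{-1/2}).\tag{14}$$

If we instead sum (13) over time and apply $\mathcal L^{-1}$, we get

$$\Big\|\sum_{j=k_0+1}^k\chi_{j-1}\chi_{j-1}^{\mathsf T}-v\Sigma\log k\Big\|_{L^2}=O(\sqrt{\log k}).\tag{15}$$

This is an $L^2$ form of the quadratic strong law for stochastic approximation (cf. Pelletier, 1998).

**Step 5: The filter rarely intervenes.** Write the Doob decomposition $\log L_{e,k}=\mathcal A_k+\mathcal M_k$. The increments of $\mathcal A_k$ are the relative entropies of the bits against fair coins. They are nonnegative and equal $u_{e,k}^2/2+O(u_{e,k}^4)$.

Replacing $\hat\sigma^2_{i,k-1}$ by $v$ changes $u_{e,k}^2$ by $O(k^{-3/2})$ in $L^2$. Equations (4) and (15) therefore give

$$\|\mathcal A_k-\kappa_e\log k\|_{L^2}=O(\sqrt{\log k}).$$

The increments of $\mathcal M_k$ have variance $O(1/k)$. Monotonicity of $\mathcal A_k$ and the Doob and Chebyshev inequalities now yield, for $y>0$ and $k\ge2$,

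$$\mathbb P\Big(\max_{j\le k}\log L_{e,j}>\kappa_e\log k+y\Big)\le\frac{C\log k}{y^2}.$$

Apply this bound to each range $l^2\le\log j\le(l+1)^2$, for $l=0,1,\dots$, with

$$k=\lfloor\exp((l+1)^2)\rfloor,\qquad y=\log M+\delta l^2-\kappa_e(2l+1).$$

For large $M$, we have $y\ge\frac12(\log M+\delta l^2)$ for all $l$. Hence

$$\mathbb P\big(L_{e,j}>Mj^{\kappa_e+\delta}\text{ for some }j\big)\le\sum_{l\ge0}\frac{4C(l+1)^2}{(\log M+\delta l^2)^2},$$

which tends to $0$ as $M\to\infty$.

The process $1/L_{e,k}$ is a nonnegative martingale with mean $1$, so $\mathbb P(\inf_kL_{e,k}<1/M)\le1/M$. Together with (12), these bounds show that $\sup_\theta\mathbb P_\theta(\mathcal D)$ can be made arbitrarily small by choosing $k_0$ and then $M$.

**Step 6: The risk.** Let $w_k$ be the auxiliary output state of agent $i$, and put $Z=\sqrt k\,|\bar x_{i,k}-\mu|$. The actual projected state always satisfies $\sqrt k\,|w'_{i,k}-\mu|\le Z+\Lambda$. When $Z\le\Lambda$, the projection does not increase the distance to $\mu$. Therefore

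$$k\,\mathbb E(w'_{i,k}-\mu)^2\le k\,\mathbb E(w_k-\mu)^2+4\Lambda^2\,\mathbb P(\mathcal D)+4\,\mathbb EZ^4/\Lambda^2 .$$

The moment $\mathbb EZ^4$ is bounded. Choose $\Lambda$, and then $k_0$ and $M$, so that the last two terms total at most $\delta v$. By (14), Step 1, and $t/k\to D$,

$$R_i\le(1+\delta)^3\big(\mathbb EW_{\mathrm{out}(i)}^2+\delta\big).$$

Letting $\delta\to0$ completes the proof. ∎

### A.4 Proof of Theorem 3

**Part 1.** Fix $0<\kappa'<\kappa$ and put $r=r_d(\kappa')$. Each agent owns one self-referenced tracker. Its target is the average of the running means of the agent and $d-1$ of its neighbors. Its gains are

$$\alpha=r,\qquad\beta=2\kappa',\qquad c^2=\beta(r-1/d).$$

By (2), $1-r<\beta$, so $\alpha+\beta>1$. In (3) we have $\mathbb EH^2=1/d$. The remaining stationary covariance equations are

$$(\alpha+\beta)\,\mathbb E[WH]=\frac{\alpha+\beta}d,\qquad(2\alpha+2\beta-1)\,\mathbb EW^2=\frac{2\beta}d+\alpha^2+c^2 .$$

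Using (2), these give $\mathbb E[WH]=1/d$ and $\mathbb EW^2=r$. Thus $\mathbb E(H-W)^2=r-1/d$, and the cost (4) equals $\kappa'$. Apply Proposition 1 and let $\kappa'\uparrow\kappa$. On the complete graph $d=n$, and Theorem 2 gives equality.

**Relays.** Say that a stationary process has *level* $v$ if its spectral density is $v/(\omega^2+1/4)$, normalized so that its variance is $v$. Each $X_j$ has level $1$. A combination with weights $p_l$ of independent processes with levels $v_l$ has level $\sum_lp_l^2v_l$.

Let $\beta>1$ and $q=\beta/(\beta-1)$. A *$\beta$-relay* of a target $H$ of level $v$ is a tracker with gains $\alpha=0$, $\beta$, and $c^2=qv$. In (3), the target is independent of the relay's own Brownian motion. So $W$ has spectral density

$$\frac{\beta^2v/(\omega^2+1/4)+qv}{\omega^2+(\beta-1/2)^2}=\frac{qv}{\omega^2+1/4}.$$

A relay therefore multiplies the level by $q$, whatever its reference.

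The difference $H-W$ has spectral density $(1+q)v/(\omega^2+(\beta-1/2)^2)$, and hence variance $v/(\beta-1)$. Equation (4) gives two cost estimates:

- **(a)** A self-referenced relay costs $\beta/2$.
- **(b)** A relay whose reference has variance at most $v$ costs at most $4v\beta^2/(2qv)=2\beta(\beta-1)$.

**The tree construction.** Take a rooted spanning tree of depth $\rho$, and let $n_j$ be the size of the subtree of $j$. Fix a node $o$ and gains $\beta_1,\beta_2>1$, with corresponding factors $q_1,q_2$.

For each $j$ in the subtree of $o$, working up from the leaves, define

$$H_j=\frac1{n_j}\Big(X_j+\sum_{l\text{ child of }j}n_lW_l\Big),$$

where $W_l$ is an *upward* $\beta_1$-relay of $H_l$ owned by $l$. Disjoint subtrees contribute independent processes. By induction on the height of $j$, the level of $H_j$ lies between $1/n_j$ and $q_1^{\operatorname{height}(j)}/n_j$.

The output of $o$ is a self-referenced $\beta_2$-relay of $H_o$. The output of every other agent is a self-referenced $\beta_2$-relay of the output of its tree neighbor closer to $o$. An agent at tree distance $h$ from $o$ thus has output variance at most

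$$q_1^{\rho}\,q_2^{h+1}/n_o .\tag{16}$$

Each agent owns at most one upward relay and exactly one output relay.

**Part 2.** Let $o$ be the root, take $\beta_1=\beta_2=\beta\in(1,\kappa)$, and make all relays self-referenced. By (a), each agent's total cost is at most $\beta<\kappa$. By (16), every output variance is at most $(1-1/\beta)^{-(2\rho+1)}/n$. Apply Proposition 1 and let $\beta\uparrow\kappa$.

**Part 3.** Since $\kappa>1/2$, we can choose $\beta_1,\beta_2>1$, depending only on $\kappa$, with

$$2\beta_1(\beta_1-1)+\beta_2/2<\kappa .$$

Put $\bar q=q_1^\rho q_2^{2\rho+1}$. Starting from the root, move to a child as long as some child's subtree contains more than a $1/\bar q$ fraction of the current subtree. Let $o$ be the node where this stops. Then $n_o\ge n/\bar q^{\,\rho}$, and every proper descendant $l$ of $o$ has $n_l\le n_o/\bar q$.

Tree distances are at most $2\rho$, so by (16) every output variance is at most $\bar q/n_o$. For a proper descendant $l$ of $o$, this is at most $1/n_l$, and hence at most the level of $H_l$.

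Give each upward relay its owner's output as reference. References do not appear in (3), so all levels are unchanged. By (a) and (b), each agent's total cost is less than $\kappa$. Proposition 1 gives

$$R^\star_{\mathcal G}(\kappa)\le\frac{\bar q}{n_o}\le\frac{\bar q^{\,\rho+1}}{n}.\qquad∎$$

### A.5 Proof of Corollary 1

If $\kappa=\liminf_T\mathcal E(T)/\log T$ is finite, Theorem 2 gives $R_i\ge r_n(\kappa)>1/n$.

Now suppose that $\mathcal E(T)/\log T\to\infty$. By part 2 of Theorem 3, for each $l\ge1$ there is a $2^{-l}\varepsilon$-private instance of Algorithm 2 with some budget $\kappa_l\log T$ and all risks below $1/n+1/l$. Choose increasing times $T_l$ such that

$$\mathcal E(T)\ge(\kappa_1+\dots+\kappa_l)\log T\qquad\text{for all }T\ge T_l .$$

Start instance $l$ at time $T_l$, and run all started instances in parallel with independent randomness. The density bounds in Step 2 of Appendix A.3 hold on every history, so they multiply. The combined protocol is thus $\varepsilon$-private and has cumulative network budget $\mathcal E$.

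Choose increasing times $T'_l\ge T_l$ after which the normalized mean squared error of instance $l$ is at most $1/n+1/l$, for all agents and all $\theta$. During $[T'_l,T'_{l+1})$, each agent reports the estimate of instance $l$. That estimate is already broadcast, so the privacy guarantees are unaffected, and $R_i\le1/n$ for every $i$. Finally, Jensen's inequality gives

$$\mathrm{TE}_t\le\Big(\sum_i\mathbb E_\theta(\nu_{i,t}-m_\theta)^2\Big)^{1/2}\le(1+o(1))\frac{\sigma_\theta}{\sqrt t}.\qquad∎$$
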